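\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dvs}{\operatorname{div}^{*}}

\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\title[Perturbations with an arbitrary variance profile]{Smooth random perturbations with an arbitrary variance profile: dimension-free regularity of the mean spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A deterministic real symmetric (or Hermitian) matrix is perturbed by a random matrix of the same type whose entries are independent, centered, and Gaussian or more generally smooth, with arbitrary variances. We prove that the mean eigenvalue distribution function is Lipschitz in the logarithms of the variances, with a constant which does not depend on the dimension, the deterministic matrix or the variance profile. When the deterministic matrix is diagonal, we deduce that outside its spectrum, the mean spectral density is at most a constant divided by the distance to that spectrum.
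\end{abstract}

\maketitle

\section{Regularity of the mean spectral distribution of a perturbed matrix}

This paper deals with the mean spectral measure of an $n\times n$ matrix $H=A+X$, where $A$ is deterministic and $X$ has independent centered entries. We bound the speed at which this measure moves when the variances of the entries change, and deduce a bound on its density when $A$ is diagonal. The dimension is finite, the perturbation can have any size, and nothing is assumed about the variance profile.

The proof uses only linear algebra and integration by parts. Its main step is a rule for sharing the contribution of the entry $(i,j)$ between the rows $i$ and $j$, so that each row receives a bounded total amount.

\bigskip

Let $\K=\R$ or $\C$, and let $A$ and $X$ be self-adjoint with entries in $\K$. We write $X_{ij}=\si_{ij}\xi_{ij}$, where the \emph{profile} $\si=[\si_{ij}]$ is any symmetric array of nonnegative numbers and $\xi_{ji}=\overline{\xi_{ij}}$. Our hypotheses are the following:
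\begin{enumerate}
\item[(a)] the real variables $\xi_{ij}$, $i\le j$ (when $\K=\C$, the variables $\xi_{ii}$ and $\Re\xi_{ij}$, $\Im\xi_{ij}$, $i<j$) are independent and centered, with variance one;
\item[(b)] each of these variables $\xi$ has a density $e^{-U}$, with $U\in\mathcal{C}^2(\R)$ possibly depending on the entry, and for some constants $K_q$,
$$\E\big[|\xi|^q+|U'(\xi)|^q+|U''(\xi)|^q\big]\le K_q\qquad\text{for all }q\ge1.$$
\end{enumerate}
The letter $C$ stands for constants which depend only on the sequence $(K_q)$. For Gaussian entries, they are absolute constants.

Benaych-Georges and Enriquez \cite{BGE} studied the Gaussian case where $A$ is diagonal with limiting spectral density $\rho$, and $\si_{ij}^2\approx\frac{\eps}{n}\tau(A_{ii},A_{jj})$. They let $n\to\infty$ first. Under a H\"older condition, they showed that the derivative at $\eps=0$ of the limiting distribution function is, in a weak sense,
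$$-\rho(s)\,\operatorname{p.v.}\!\int\frac{\tau(s,t)\rho(t)}{s-t}\,\ud t.$$
They asked what happens when $n$ and $\eps$ vary together, and with Micha\"il \cite{BGEM} they obtained expansions for smooth test functions. We wish to control the derivative of the distribution function itself, for every $n$, every $\eps$ and every profile.

Let $\mu_j$ be the mean spectral measure of $H$ at the $j$-th basis vector, defined by $\int g\,\ud\mu_j=\E[g(H)_{jj}]$. The \emph{mean spectral measure} of $H$ and its distribution function are
$$\mu=\frac1n\sum_{j=1}^n\mu_j,\qquad F_\si(s)=\mu((-\infty,s]).$$

\begin{Th}\label{th1}
Under the hypotheses (a) and (b), for every $n$, every $A$, and any two profiles $\si,\si'$ which vanish at the same places,
$$\sup_{s\in\R}|F_\si(s)-F_{\si'}(s)|\le\frac Cn\sum_{j=1}^n\max_i\Big|\log\frac{\si'_{ij}}{\si_{ij}}\Big|,$$
with the convention $0/0=1$. In particular, the mean eigenvalue distribution functions of $A+\sqrt\eps X$ and $A+\sqrt{\eps'}X$ differ by at most $C|\log(\eps'/\eps)|$, for all $\eps,\eps'>0$.
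\end{Th}

\begin{Th}\label{th2}
Under the hypotheses (a) and (b), if $A=\diag(a_1,\dots,a_n)$, then for every profile we have the inequality between measures
\begin{equation}\label{weg}
\frac1n\sum_{j=1}^n|s-a_j|\,\mu_j(\ud s)\le C\,\ud s.
\end{equation}
As a consequence, outside $\{a_1,\dots,a_n\}$, the measure $\mu$ has a density which is at most $C/\min_j|s-a_j|$. For $A=0$, this density is at most $C/|s|$.
\end{Th}

\begin{rmq}
Informally, Theorem \ref{th1} says that when the variances are multiplied by $1+\delta$, the mean net number of eigenvalues crossing a given level is $O(\delta n)$. There are about $n^2$ random entries, and the bound is what one would get with one random variable per row.
\end{rmq}

\begin{rmq}\label{scalar}
For a real random variable $Y$ with continuous density $p$, one has
$$\Big|\frac{\partial}{\partial\eps}\PP(a+\sqrt\eps Y\le s)\Big|\le\frac{\sup_x|xp(x)|}{2\eps},\qquad
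\operatorname{density}_{a+\sqrt\eps Y}(s)\le\frac{\sup_x|xp(x)|}{|s-a|}.$$
The two theorems extend these heat kernel estimates to matrices, with no loss in the dimension.
\end{rmq}

\begin{rmq}
Upper bounds on the mean spectral density are called Wegner estimates. Wegner's argument \cite{Weg} uses only the diagonal entries, and gives a bound of order $\sqrt W$ for a normalized band matrix of width $W$. Purely off-diagonal disorder on a fixed lattice is treated in \cite{KN}, away from the energy zero. Bounds which remain of order one when the rows have many entries were proved for smooth Wigner matrices in the bulk \cite{ESY,MS}, for any matrix plus a GOE or GUE matrix \cite{Pch,APSSS}, and for any matrix plus a direct sum of such matrices \cite{Pch,PSSS}. The bounds of \cite{Pch,APSSS,PSSS} hold at every energy, so Theorem \ref{th2} does not contain them, but they need full blocks on which the variances are bounded below.

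For an arbitrary profile and $A=0$, Ajanki, Erd\H os and Kr\"uger \cite[Th.~2.1]{AEK} proved that the solution of the deterministic equation describing the large $n$ limit has $L^2$ norm at most $2/|z|$. Theorem \ref{th2} is a counterpart of their bound for the random matrix itself. It holds on arbitrarily short intervals, and also for profiles for which that equation is not a good approximation. Concerning Theorem \ref{th1}, H\"older continuity in the disorder strength is proved in \cite{HKS} for random Schr\"odinger operators.
\end{rmq}

\begin{rmq}
Two difficulties shape the proof. First, the individual terms of \eqref{weg} are not bounded (Section \ref{sharp}), so the rows cannot be treated separately. Second, in the real case, a quadratic form of unit variance can have an arbitrarily large density, because it can be close to rank one or two. We therefore measure all matrices modulo matrices of bounded rank.

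Some tools are borrowed. Lemma \ref{trace} is a weighted relative of \cite[Lem.~2.1]{APSSS} and of Kane's bound on the Gaussian surface area of quadrics \cite{Kane}. Lemma \ref{bias} uses the zero bias transformation of Goldstein and Reinert \cite{GR}. The weights \eqref{nu} are a variant of the ridge leverage scores of numerical linear algebra \cite{CMM}. Lemma \ref{two} plays the role that the Perron--Frobenius theorem plays in \cite{AEK}.
\end{rmq}

\subsection{Notation and regular random vectors}

We view $\K^d$ as a real Euclidean space, with scalar product $u\cdot v=\Re(u^*v)$ and norm $|u|$. Coordinates, gradients, divergences and directional derivatives $\partial_u$ refer to this real structure. Ranks, spans and singular values are taken over $\K$. The operator and Hilbert--Schmidt norms are $\|L\|$ and $\|L\|_2$. If $L$ has singular values $s_1\ge s_2\ge\cdots$, we set
$$t_m(L)=\min_{\operatorname{rank}Z\le m}\|L-Z\|_2=\Big(\sum_{l>m}s_l^2\Big)^{1/2}.$$

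We fix $k=50$, and call a nonzero matrix $T$ \emph{spread} if $\|T\|_2^2\ge k\|T\|^2$. If $t_k(L)>0$, let $P_L$ be the function $x\mapsto\min(1,s_k/\sqrt x)$, equal to $1$ at $x=0$, applied to $LL^*$. The singular values of $P_LL$ are the numbers $\min(s_l,s_k)$. Hence
\begin{equation}\label{clip}
0<P_L\le I,\qquad P_LL\text{ is spread},\qquad\|P_LL\|_2\ge t_k(L).
\end{equation}

A real random variable is \emph{regular} if it satisfies (b), with constants which may be larger than the $K_q$ but depend only on them. A random vector $\xi\in\K^d$ is \emph{regular} if its coordinates are independent, regular, and centered with at most one exception. Its \emph{score} is the vector $\zeta$ with coordinates $U_l'(\xi_l)$. For a vector field $V$ we set $\dvs V=\zeta\cdot V-\dv V$, so that integration by parts reads
\begin{equation}\label{ibp}
\E[\partial_Vf]=\E[f\,\dvs V].
\end{equation}

For a function $f$ of $\xi$, let $\|f\|_{W^q}=\|f\|_{L^q}+\|\,|\nabla f|\,\|_{L^q}$. For each fixed $q\ge2$ and every deterministic matrix $T$ (square in the last term),
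\begin{equation}\label{mom}
\big\|\,|T\xi|\,\big\|_{W^q}+\big\|\,|T\zeta|\,\big\|_{W^q}+\big\|\dvs(T\xi)\big\|_{W^q}\le C\|T\|_2.
\end{equation}
These are standard moment bounds. The $L^q$ bounds on $|T\xi|$ and $|T\zeta|$ follow from the Marcinkiewicz--Zygmund and Minkowski inequalities. Since $\E\zeta_l=0$ and $\E[\zeta_l\xi_l]=1$, the diagonal part and the two triangular parts of the bilinear form $\dvs(T\xi)$ are sums of martingale differences, to which Burkholder's inequality applies. A non-centered coordinate only adds a constant or a linear term. Finally, with $\Lambda=\diag(U_l''(\xi_l))$, the gradients of the three functions have norms at most $\|T\|$, $\|T\Lambda\|$ and $|T^*\zeta|+|\Lambda T\xi|$. These are bounded in $L^q$ by Minkowski's and H\"older's inequalities.

\begin{lem}\label{neg}
If $\xi$ is regular and $T$ is spread, then $\E|T\xi+c|^{-24}\le C\|T\|_2^{-24}$ for every vector $c$.
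\end{lem}

\begin{proof}
Let $q=24$, $\eta>0$, $r=(|T\xi+c|^2+\eta)^{1/2}$ and $V=r^{-q}\,T^*(T\xi+c)$. Then
$$\dv V\ge(\|T\|_2^2-q\|T\|^2)\,r^{-q}\ge\tfrac12\|T\|_2^2\,r^{-q}.$$
On the other hand, by H\"older's inequality and \eqref{mom},
$$\E[\dv V]=\E[\zeta\cdot V]\le\E\big[|T\zeta|\,r^{1-q}\big]\le C\|T\|_2\,(\E r^{-q})^{1-1/q}.$$
We compare the two bounds and let $\eta\to0$.
\end{proof}

The functions and vector fields to which we apply \eqref{ibp} below are singular only on sets $\{T\xi+c=0\}$ with $T$ spread. To justify \eqref{ibp}, one cuts them off near these sets and at infinity. The error terms tend to zero by Lemma \ref{neg} and dominated convergence.

\begin{lem}\label{bias}
Let $\xi$ be a centered regular real variable with variance one and density $p$. Then $p^*(x)=\int_x^\infty tp(t)\,\ud t$ is the density of a regular variable, and $\E[\xi f(\xi)]=\int f'p^*$ for every $\mathcal{C}^1$ function $f$ whose derivative has polynomial growth.
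\end{lem}

\begin{proof}
The identity follows from Fubini's theorem. It shows that the positive function $p^*$ has integral one and that its moments are bounded. Write $p^*=e^{-U_*}$ and $h=p/p^*$. Then
$$U_*'=xh,\qquad U_*''=h\,(1-xU'+x^2h).$$
Since $hp^*=p$, it is enough to bound the moments of $h(\xi)$.

Let $c=\E|\xi|/4$, which is bounded below because $\E\xi^2=1$ and $\E|\xi|^3\le C$. For $|x|\le c$, we have $p^*(x)\ge p^*(0)-|x|\ge c$ and $p(x)\le\E|U'(\xi)|$, so $h(x)\le C$. For $x>c$, we have $p^*(x)\ge c\,\PP(\xi>x)$ and $p(x)=\E[U'(\xi)\one_{\xi>x}]$, so
$$h(x)\le c^{-1}\,\E\big[\,|U'(\xi)|\;\big|\;\xi>x\big].$$
Hardy's inequality in the variable $\PP(\xi>x)$ bounds the moments of the right-hand side. The case $x<-c$ is symmetric.
\end{proof}

\subsection{An estimate on one row}

In this subsection, $\xi\in\K^d$ is a regular vector, $M$ is a self-adjoint matrix with $t_k(M)>0$, and
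$$Q=\xi^*M\xi+2\,b\cdot\xi+c_0,\qquad y=M\xi+b=\tfrac12\nabla Q,$$
where $b\in\K^d$ and $c_0\in\R$. We let $\chi$ be a Gaussian probability density on $\R$, with any mean and any variance. The constants do not depend on $d$, $M$, $b$, $c_0$ or $\chi$.

Set $P=P_M$ and $\widehat M=PM$, and note that $P$ commutes with $M$. Suppose for the moment that $\|\widehat M\|_2=1$. We define
$$w=Py=\widehat M\xi+Pb,\qquad\Delta=y\cdot w\ge|w|^2,\qquad V=\frac{w}{2\Delta},$$
so that $\partial_VQ=1$. Let $v_0$ be a unit vector with $Pb=|Pb|\,v_0$, and set
$$\Omega_0=1+|w|^{-1}+|\widehat M\xi|+|\dvs(\widehat M\xi)|+|v_0\cdot\zeta|.$$
By \eqref{clip}, \eqref{mom} and Lemma \ref{neg}, we have $\|\Omega_0\|_{W^{12}}\le C$. Moreover
$$\dvs V=\frac{\dvs(\widehat M\xi)+\zeta\cdot Pb}{2\Delta}+\frac{\partial_w\Delta}{2\Delta^2}.$$
Here $|Pb|\le|w|+|\widehat M\xi|$ and $|\partial_w\Delta|=2|(P^{1/2}y)^*\widehat M(P^{1/2}y)|\le2\Delta$. Therefore
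\begin{equation}\label{V}
|V|\le\Omega_0,\qquad\Delta^{-1}\le\Omega_0^2,\qquad|\dvs V|\le3\Omega_0^4.
\end{equation}

\begin{lem}\label{trace}
Suppose that $\|\widehat M\|_2=1$. For every $v\in\K^d$ and every weakly differentiable function $\Omega\ge0$,
$$\E\big[\chi(Q)\,|v^*y|\,\Omega\big]\le C|v|\,\|\Omega\|_{W^2},\qquad\E\big[\chi(Q)\,\Omega\big]\le C\|\Omega\|_{W^2}.$$
\end{lem}

\begin{proof}
Let $|v|=1$ and let $p$ be the density of $\xi$. On each line parallel to $v$, the function $Q$ is a polynomial of degree at most two, so the integral of $\chi(Q)|\partial_vQ|$ along the line is at most $2$. On almost every such line, the supremum of $\Omega p$ is at most the integral of $|\partial_v(\Omega p)|$. Since $\partial_vQ=2\,v\cdot y$, integrating over the lines gives
$$\E\big[\chi(Q)\,|v\cdot y|\,\Omega\big]\le\E\big[|\partial_v\Omega|+\Omega\,|v\cdot\zeta|\big]\le C\|\Omega\|_{W^2}.$$
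When $\K=\C$, we apply this to $v$ and $\mathrm{i}v$. This proves the first bound.

Let $\Xi$ be the distribution function of $\chi$. Then $\chi(Q)=\partial_V\Xi(Q)$, and \eqref{ibp} gives
$$\E[\chi(Q)\,\Omega]=\E\big[\Xi(Q)\,(\Omega\,\dvs V-\partial_V\Omega)\big].$$
The second bound follows from \eqref{V} and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma describes the part of the contribution of an entry that a row can absorb. No normalization of $M$ is assumed in it.

\begin{lem}\label{row}
Suppose that all the coordinates of $\xi$ are centered with variance one. Let $e$ be the $i$-th basis vector of $\K^d$. Let $e=e'+e''$ and $\nu,\tau>0$ be such that
\begin{equation}\label{hyp}
|e'|\le\sqrt\nu,\qquad b^*e''=0,\qquad|Me''|\le t_k(M)\sqrt\nu,\qquad|e^*Me''|\le\tau\sqrt\nu.
\end{equation}
Let $r=|S\xi+c|$, where $S$ is spread, $\|S\|_2=1$ and $Se=0$. Then
$$\left|\E\left[\chi(Q)\,\Re(\overline{\xi_i}\,y_i)\,\frac{|y_i|^2}{|y_i|^2+\tau^2r^2}\right]\right|\le C\nu.$$
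\end{lem}

\begin{proof}
The statement is unchanged if $Q$, $\tau$ and $\chi(\cdot)$ are replaced by $Q/\lambda$, $\tau/\lambda$ and $\lambda\chi(\lambda\,\cdot)$, with $\lambda>0$. So we can suppose that $\|\widehat M\|_2=1$. Then $t_k(M)\le1$, hence
\begin{equation}\label{small}
|Me''|\le\sqrt\nu,\qquad|\widehat Me|\le|e'|+|Me''|\le2\sqrt\nu.
\end{equation}
Set
$$z=e^*y,\qquad\phi=\frac{|z|^2}{|z|^2+\tau^2r^2},\qquad f=\phi\,\Re z.$$
We will bound $\E[(e\cdot\xi)\,\chi(Q)f]$. When $\K=\R$, this is the quantity in the statement. When $\K=\C$, there is a second term, obtained by multiplying $e,e',e''$ by $\mathrm{i}$, and the same proof applies to it.

Let $\E^*$ be the expectation under which the density $p$ of the coordinate $e\cdot\xi$ is replaced by $p^*$. By Lemma \ref{bias}, $\xi$ is still regular under $\E^*$, and
$$\E[(e\cdot\xi)\,\chi(Q)f]=\E^*\big[\partial_{e'}(\chi(Q)f)\big]+\E^*\big[\partial_{e''}(\chi(Q)f)\big].$$
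From now on, $\zeta$, $\dvs$ and $\Omega_0$ are those of the new law. Put $\ell=e''\cdot y=(Me'')\cdot\xi$. Then $\partial_{e''}\chi(Q)=2\ell\,\partial_V\chi(Q)$. We integrate by parts along $e'$ and along $V$, and get $\E[(e\cdot\xi)\,\chi(Q)f]=\E^*[\chi(Q)Z]$, where
\begin{equation}\label{Z}
Z=(e'\cdot\zeta)f+\partial_{e''}f+2\ell f\,\dvs V-2f\,\partial_V\ell-2\ell\,\partial_Vf.
\end{equation}

As a function of $(z,r)$, $f$ satisfies $|f|\le|z|$, $|\nabla_zf|\le3\phi$ and $|\partial_rf|\le|z|/r$. Thus for any direction $u$,
$$|\partial_uf|\le3\phi\,|e^*Mu|+\frac{|z|}{r}\,|Su|.$$
For $u=e''$, we use $\phi\le|z|/(2\tau r)$, the last condition in \eqref{hyp}, and $Se''=-Se'$. For $u=V$, we use $\phi\le1$ and $e^*MV=(\widehat Me)^*y/(2\Delta)$. This gives
$$|\partial_{e''}f|\le3\sqrt\nu\,\frac{|z|}r,\qquad|\partial_Vf|\le\frac{3\,|(\widehat Me)^*y|}{2\Delta}+\frac{|z|}{r}\,|V|.$$

Now define
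$$\Omega=\Omega_0+r^{-1}+\nu^{-1/2}\big(|e'\cdot\zeta|+|(Me'')^*\xi|\big).$$
By \eqref{mom}, \eqref{small} and Lemma \ref{neg}, we have $\|\Omega\|_{W^{12}}\le C$, hence $\|\Omega^6\|_{W^2}\le C$. Both $|\ell|$ and $|\partial_V\ell|$ are at most $\sqrt\nu\,\Omega$. Since $z=(e')^*y+(Me'')^*\xi$, we also have $|z|\le|(e')^*y|+\sqrt\nu\,\Omega$. Inserting these bounds and \eqref{V} in \eqref{Z}, we obtain
$$|Z|\le C\sqrt\nu\,\Omega^6\,\big(|(e')^*y|+|(\widehat Me)^*y|+\sqrt\nu\big).$$
Lemma \ref{trace}, with $|e'|\le\sqrt\nu$ and \eqref{small}, yields $\E^*[\chi(Q)|Z|]\le C\nu$.
\end{proof}

\subsection{An inequality for two matrices}

The last condition in \eqref{hyp} will be checked for the two rows of an entry at the same time. For this we need to know that two matrices cannot each be small when measured in the metric defined by the other.

\begin{lem}\label{two}
Let $L_1,L_2$ be invertible matrices of the same size, larger than $2k$. Set $\Gamma_a=(L_aL_a^*+t_{2k}(L_a)^2I)^{1/2}$ for $a=1,2$. Then
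$$t_k(\Gamma_2^{-1}L_1)\;t_k(\Gamma_1^{-1}L_2)\ge\tfrac14.$$
\end{lem}

\begin{proof}
Call the two factors $x_1$ and $x_2$. Their product does not change when $L_1$ or $L_2$ is multiplied by a positive number, so we suppose that $t_{2k}(L_1)=t_{2k}(L_2)=1$. By symmetry, we also suppose that $x_1\le x_2$. Assume that $x_1x_2<1/4$, so that $x_1<1/2$.

We have $\Gamma_2=L_2(L_2^*\Gamma_2^{-1})+\Gamma_2^{-1}$, where $L_2^*\Gamma_2^{-1}$ and $\Gamma_2^{-1}$ are contractions. Hence, up to a matrix of rank at most $k$,
$$L_1=L_2Y_1+Z_1,\qquad\text{with }\|Y_1\|_2,\ \|Z_1\|_2\le x_1.$$
In the same way, $L_2=L_1Y_2+Z_2$ up to rank $k$, with $\|Y_2\|_2,\|Z_2\|_2\le x_2$. Thus $L_1(I-Y_2Y_1)=Z_2Y_1+Z_1$ up to rank $2k$. Since $\|Y_2Y_1\|\le x_1x_2$, it follows that
$$1=t_{2k}(L_1)\le\frac{x_1x_2+x_1}{1-x_1x_2}<\frac{1/4+1/2}{3/4}=1,$$
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

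\emph{Step 1: reductions.} As a function of the single entry $H_{jj}$, the number of eigenvalues in $(-\infty,s]$ is monotone and takes at most two consecutive values. By Remark \ref{scalar}, replacing $\si_{jj}$ by $\si'_{jj}$ therefore changes $nF_\si(s)$ by at most
$$\sup_x|xp(x)|\,\Big|\log\frac{\si'_{jj}}{\si_{jj}}\Big|,$$
where $p=e^{-U}$ is the density of $\xi_{jj}$, and $\sup_x|xp(x)|\le1+\E|\xi_{jj}U'(\xi_{jj})|\le C$. So we can suppose that $\si$ and $\si'$ have the same diagonal. We then condition on the diagonal of $X$ and include it in $A$.

Adding null rows and columns to $A$, $\si$ and $\si'$ changes neither $n(F_\si-F_{\si'})$ nor the sum in the theorem. So we can suppose that $n\ge2k+3$.

Next, we replace the null off-diagonal entries of $\si$ and $\si'$ by $\eta>0$, and we add to the diagonal of $A$ independent centered Gaussian variables with variance $\eta^2$. As $\eta\to0$, the mean spectral measures converge weakly. A bound which is uniform in $\eta$ passes to the limit at the continuity points of $F_\si$ and $F_{\si'}$, hence everywhere by right continuity. Finally, we replace $A$ by $A-sI$.

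Thus from now on, $\si_{ij}>0$ for $i\ne j$, and each $H_{jj}$ has a Gaussian density $\chi_j$. Almost surely, all principal submatrices of $H$ are invertible. Let $N(H)$ be the number of negative eigenvalues of $H$. The diagonal noise has an independent Gaussian component along the identity. Averaging over it turns $N$ into the trace of a smooth function with bounded derivative, so $\E N(H)$ is a $\mathcal C^1$ function of $\si$. For $i\ne j$, set
$$\Phi_{ij}=\si_{ij}\,\frac{\partial\,\E N(H)}{\partial\si_{ij}},$$
where $\si_{ij}=\si_{ji}$ is a single variable. We will construct random weights $\nu_j(i)>0$ such that
\begin{equation}\label{goal}
\sum_{i\ne j}\nu_j(i)\le3k+4,\qquad|\Phi_{ij}|\le C\,\E[\nu_j(i)+\nu_i(j)].
\end{equation}
This implies the theorem. Indeed, let $c_{ij}=\log(\si'_{ij}/\si_{ij})$. Along the path $t\mapsto[\si_{ij}e^{tc_{ij}}]$, $t\in[0,1]$, the derivative of $\E N(H)$ is $\sum_{i<j}c_{ij}\Phi_{ij}$. By \eqref{goal}, its modulus is at most $C\sum_j\max_i|c_{ij}|$.

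\medskip\noindent\emph{Step 2: the weights.} Fix $j$. Let $H^{(j)}$ be $H$ without its $j$-th row and column, and let $G=(H^{(j)})^{-1}$. The $j$-th column of $H$, without its diagonal entry, is $h=\mathbf a+\Sigma\xi$, where
$$\mathbf a=(A_{lj})_{l\ne j},\qquad\Sigma=\diag(\si_{lj})_{l\ne j},\qquad\xi=(\xi_{lj})_{l\ne j}.$$
The vector $\xi$ is regular and independent of $H^{(j)}$. Given $H^{(j)}$, the function $Q=h^*Gh$ has the form studied above, with
$$M=\Sigma G\Sigma,\qquad b=\Sigma G\mathbf a,\qquad y=\Sigma Gh.$$
We also set $B=G\Sigma$. The matrices $M$ and $B$ are invertible.

Let $\Pi$ be the orthogonal projection onto the span of $b$, the first $k$ right singular vectors of $M$, and the first $2k+1$ right singular vectors of $B$. These vectors are chosen as measurable functions of $H^{(j)}$. Writing $e_i$ for the basis vectors, we define
\begin{equation}\label{nu}
\nu_j(i)=|\Pi e_i|^2+\frac{|M(I-\Pi)e_i|^2}{t_k(M)^2}+\frac{|B(I-\Pi)e_i|^2}{t_{2k+1}(B)^2}.
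\end{equation}
The sums over $i$ of the three terms are at most $3k+2$, $1$ and $1$. This is the first part of \eqref{goal}.

\medskip\noindent\emph{Step 3: removing two rows.} Fix $i\ne j$ and let $J$ be the set of the other indices. Let $R$ be the inverse of the submatrix $H_{JJ}$. For $a\in\{i,j\}$, set
$$u_a=(H_{la})_{l\in J},\qquad L_a=R\,\diag(\si_{la})_{l\in J},\qquad\Gamma_a=(L_aL_a^*+t_{2k}(L_a)^2I)^{1/2}.$$
Let $P_i$ be the contraction associated in \eqref{clip} with $\Gamma_j^{-1}L_i$, and set
$$\kappa_i=\|P_i\Gamma_j^{-1}L_i\|_2,\qquad r_i=\kappa_i^{-1}\,|P_i\Gamma_j^{-1}Ru_i|.$$
We define $\kappa_j$ and $r_j$ by exchanging $i$ and $j$. By \eqref{clip} and Lemma \ref{two},
\begin{equation}\label{kappa}
\kappa_i\kappa_j\ge1/4.
\end{equation}
The numbers $\kappa_i$, $\kappa_j$ and $r_i$ are functions of $H^{(j)}$. Since $Ru_j=L_j\xi_J+R\mathbf a_J$, the number $r_j$ has, given $H^{(j)}$, the form $|S\xi+c|$ with $S$ spread, $\|S\|_2=1$ and $Se_i=0$. Almost surely, $r_i$ and $r_j$ are positive.

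The entries of the Schur complement of $H_{JJ}$ in $H$ are
$$\alpha=H_{ii}-u_i^*Ru_i,\qquad\beta=H_{ij}-u_i^*Ru_j,\qquad\gamma=H_{jj}-u_j^*Ru_j.$$
In the decomposition $\{i\}\cup J$, the matrix $G$ of Step 2 is
\begin{equation}\label{schur}
G=\begin{pmatrix}0&0\\0&R\end{pmatrix}+\frac1\alpha\begin{pmatrix}1\\-Ru_i\end{pmatrix}\begin{pmatrix}1\\-Ru_i\end{pmatrix}^{\!*}.
\end{equation}
In particular $B$ differs from $0\oplus L_j$ by a matrix of rank one, and we have
\begin{equation}\label{conseq}
t_{2k+1}(B)\le t_{2k}(L_j),\qquad y_i=\si_{ij}\frac\beta\alpha,\qquad Q=u_j^*Ru_j+\frac{|\beta|^2}\alpha.
\end{equation}

Put $e'=\Pi e_i$, $e''=e_i-e'$ and $x=Be''$. Since $e''_J=-e'_J$, formula \eqref{schur} gives $x_J=-L_je'_J-x_i\,Ru_i$. We apply $\Gamma_j^{-1}$ to this identity. Using $\|\Gamma_j^{-1}L_j\|\le1$, $\|\Gamma_j^{-1}\|\le1/t_{2k}(L_j)$ and \eqref{conseq}, we get
$$|x_i|\,\kappa_ir_i\le|x_i|\,|\Gamma_j^{-1}Ru_i|\le|e'|+\frac{|Be''|}{t_{2k+1}(B)}\le2\sqrt{\nu_j(i)}.$$
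Now $e_i^*Me''=\si_{ij}x_i$, and $1/\kappa_i\le2\sqrt{\kappa_j/\kappa_i}$ by \eqref{kappa}. Therefore
$$|e_i^*Me''|\le4\tau\sqrt{\nu_j(i)},\qquad\text{where}\quad\tau=\frac{\si_{ij}}{r_i}\sqrt{\frac{\kappa_j}{\kappa_i}}.$$
So \eqref{hyp} holds with this $\tau$ and with $\nu=16\,\nu_j(i)$, both of which are functions of $H^{(j)}$. We apply Lemma \ref{row} conditionally on $H^{(j)}$, with $r=r_j$. By \eqref{conseq}, this gives
\begin{equation}\label{half}
\left|\E\left[\chi_j(Q)\,\frac{\Re(\overline{X_{ij}}\,\beta)}{\alpha}\cdot\frac{|\beta|^2\kappa_ir_i^2}{|\beta|^2\kappa_ir_i^2+\alpha^2\kappa_jr_j^2}\right]\right|\le C\,\E\,\nu_j(i).
\end{equation}
The integrability of the expression in brackets is checked in the next step.

\medskip\noindent\emph{Step 4: sharing the entry between its two rows.} By the additivity of inertia under Schur complements,
$$N(H)=N(H_{JJ})+\one_{\alpha<0}+\one_{\gamma<|\beta|^2/\alpha}.$$
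Condition on all entries except $H_{ii}$ and $H_{jj}$. This fixes $\beta$, which is almost surely nonzero, as well as $\kappa_i,\kappa_j,r_i,r_j$. The variables $\alpha$ and $\gamma$ are then independent, with densities
$$q_i(\alpha)=\chi_i(\alpha+u_i^*Ru_i),\qquad q_j(\gamma)=\chi_j(\gamma+u_j^*Ru_j).$$
Only $\beta$ depends on $\si_{ij}$, and $\si_{ij}\,\partial|\beta|^2/\partial\si_{ij}=2\Re(\overline{X_{ij}}\beta)$. Hence
\begin{equation}\label{Phi}
\Phi_{ij}=2\,\E\left[\Re(\overline{X_{ij}}\,\beta)\int_{\{\alpha\gamma=|\beta|^2\}}q_i(\alpha)\,q_j(\gamma)\,\ud m\right],
\end{equation}
where $m$ is the signed measure on the hyperbola $\{\alpha\gamma=|\beta|^2\}$ which has density $1/\alpha$ in the parameter $\alpha$. The same measure has density $1/\gamma$ in the parameter $\gamma$. Using the first parameter where $|\alpha|\ge|\beta|$ and the second one elsewhere, we see that
$$\int q_iq_j\,\ud|m|\le\frac{\|\chi_i\|_\infty+\|\chi_j\|_\infty}{|\beta|}.$$
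This justifies the differentiation under the expectation, and shows that the integrals in \eqref{half} and \eqref{Phi} converge absolutely.

On the hyperbola, $\alpha$ and $\gamma$ have the same sign. We insert in \eqref{Phi} the partition of unity
$$1=\frac{\gamma\,\kappa_ir_i^2}{\gamma\,\kappa_ir_i^2+\alpha\,\kappa_jr_j^2}+\frac{\alpha\,\kappa_jr_j^2}{\gamma\,\kappa_ir_i^2+\alpha\,\kappa_jr_j^2}.$$
For the first term we use the parameter $\alpha$. Then $\gamma=|\beta|^2/\alpha$ and $q_j(\gamma)=\chi_j(Q)$, while integration against $q_i(\alpha)\,\ud\alpha$ is the expectation over $H_{ii}$. So this term contributes exactly twice the expectation in \eqref{half}.

For the second term we use the parameter $\gamma$. Exchanging $i$ and $j$ exchanges $\alpha$ and $\gamma$, and leaves $|\beta|$ and $\Re(\overline{X_{ij}}\beta)$ unchanged. So this term contributes twice the expectation in \eqref{half} with $i$ and $j$ exchanged. This proves the second part of \eqref{goal}, and the theorem. \qed

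\subsection{Proof of Theorem \ref{th2}}

Let $\omega\in\{-1,1\}^n$ and $c_{ij}=(\omega_i+\omega_j)/2$. Let $H_t$ be the matrix built from the same $\xi_{ij}$ with the profile $[\si_{ij}e^{tc_{ij}}]$. Let $g$ be smooth with compact support, and let $\mathcal G$ be a primitive of $g$. By Theorem \ref{th1} and an integration by parts,
$$|\E\Tr\mathcal G(H_t)-\E\Tr\mathcal G(H)|\le Cn\,|t|\,\|g\|_{L^1}.$$
Since $X=H-A$ and $A$ is diagonal, the derivative of $\E\Tr\mathcal G(H_t)$ at $t=0$ is
$$\Re\,\E\Tr\big[\diag(\omega)\,X\,g(H)\big]=\sum_j\omega_j\int(s-a_j)\,g(s)\,\mu_j(\ud s).$$
Hence the signed measure $\frac1n\sum_j\omega_j(s-a_j)\mu_j(\ud s)$ has a density bounded by $C$, for every $\omega$. The real line is a finite union of intervals on each of which one choice of $\omega$ gives $\omega_j(s-a_j)=|s-a_j|$ for all $j$. This proves \eqref{weg}. \qed

\section{Examples}

\subsection{Perturbation of a uniform distribution by an arbitrary band matrix}

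Let $A=\diag(a_1,\dots,a_n)$, let $I$ be a Borel set with Lebesgue measure $|I|$, and let $\delta>0$. We bound $\mu_j(I)$ by one when $\dist(a_j,I)<\delta$, and use \eqref{weg} for the other indices. This gives
$$\mu(I)\le\frac1n\,\#\{j:\dist(a_j,I)<\delta\}+\frac{C|I|}\delta.$$
For $a_j=j/n$, which is the first example of \cite{BGE}, the choice $\delta=\sqrt{|I|}$ yields
$$\mu(I)\le C\sqrt{|I|}+\frac1n\qquad\text{for every interval }I\text{ with }|I|\le1.$$
This holds whatever the shape, the width and the strength of the band. So no perturbation satisfying (a) and (b) can gather a fixed proportion of these eigenvalues in a very short interval. The bound is inherited by every weak limit of $\mu$, however the profile varies with $n$.

\subsection{Perturbation of the null matrix by sparse or heavy-tailed matrices}

For $A=0$, $s\ne0$ and $t\ge2$, Theorem \ref{th2} applied to the interval with center $s$ and radius $|s|/(tn)$ gives
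$$\PP\Big(\|(X-s)^{-1}\|\ge\frac{tn}{|s|}\Big)\le\frac Ct.$$
This covers real band matrices with non-Gaussian entries satisfying (a) and (b), of any width and in any lattice dimension. It also covers the adjacency matrix of any finite graph with independent centered Gaussian weights, with no condition on the degrees.

As the constant does not depend on $\si$, the profile can itself be any random symmetric array independent of the $\xi_{ij}$. The bound $C/|s|$ on the mean density outside zero therefore holds for all random graphs with Gaussian weights. It also holds for real symmetric matrices whose entries are independent scale mixtures of centered Gaussian laws. Symmetric stable, Student and Laplace entries are of this kind, with arbitrary scales and indices.

Finally, let $Y$ be an $n_1\times n_2$ matrix with independent entries as in (a) and (b), with any variances. Taking $X=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$, we see that the mean number of singular values of $Y$ in $[s,s']\subset(0,\infty)$ is at most $C(n_1+n_2)\log(s'/s)$.

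\subsection{Sharpness of the bounds and role of the hypotheses}\label{sharp}

For $A=0$ and a GOE matrix $X$, the mean spectral measure tends to a semi-circle law, whose radius is free. Hence the bounds $C|\log(\eps'/\eps)|$ and $C/|s|$ are optimal up to the value of $C$, even for large $n$. The singularity at zero remains when the profile is normalized. For the infinite chain with complex Gaussian couplings, Dyson's exact solution \cite{Dyson} gives to $[0,s]$ a mass of order $(\log s)^{-2}$ as $s\to0$. So $|s|^{-1}$ cannot be replaced there by $|s|^{-\theta}$ with $\theta<1$.

\emph{The average over $j$ in \eqref{weg} is needed.} Take $A=0$ and real Gaussian entries, with $\si_{1j}=\si_{j1}=(n-1)^{-1/2}$ for $j\ge2$ and all other $\si_{ij}$ null. The measure $\mu_1$ is the law of $\pm|Xe_1|$, whose density near $\pm1$ has order $\sqrt n$. In this example $\mu(\{0\})=1-2/n$, so no density bound can hold at the points $a_j$.

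\emph{In Theorem \ref{th2}, $A$ has to be diagonal.} Let $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $X=\diag(Lg,0)$, with $g$ standard Gaussian. Then $\det H=-1$ and $\|H\|\ge L|g|$, so $\mu([-1/L,1/L])\ge\PP(|g|\ge1)/2$ for every $L>0$. Yet zero is at distance one from the spectrum of $A$.

\emph{The entries have to be independent.} Let $E_1,\dots,E_d$ be anticommuting real symmetric involutions of size $n=2^d$, and let $X=d^{-1/2}\sum_lg_lE_l$ with $g_l$ independent standard Gaussian variables. Then $X^2=d^{-1}(\sum_lg_l^2)I$, and the mean density near $\pm1$ has order $\sqrt{\log n}$. So neither theorem extends, with a constant independent of $n$, to all centered Gaussian matrices.

\end{document}
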